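# An Exact Convex Alternative System without Regularity Assumption

Claude

*Autonomous unpublished manuscript*

Abstract: For linear systems over a product of finite-dimensional strictly convex cones we construct an alternative system of polynomial size. It involves only the given cones and their polars, and it is solvable exactly when the given system is not, whatever the data. The same is achieved for finite systems of real-analytic convex inequalities on $\mathbb{R}^n$. If the strictly convex cones are also smooth, then semidefinite, exponential and power cones may be added. For a certain smooth strictly convex cone we prove that the polar cone and semialgebraic conditions alone do not suffice.

## 1. Introduction and Problem Statement

The following *assumptions* are in force in the whole paper:

> $X=\mathbb{R}^n$ and $Y=Y_1\times\dots\times Y_m$, where $Y_i=\mathbb{R}^{d_i}$, and $N:=\dim Y$;
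> $P=P_1\times\dots\times P_m$, where each $P_i\subset Y_i$ is a proper cone, i.e., closed, convex, pointed, and with nonvoid interior;
> $A=(A_1,\dots,A_m):X\to Y$ is linear, and $c\in X$.

Our aim is to express the inconsistency of

$$(1)\qquad x\in X,\quad Ax\in P,\quad \langle c,x\rangle<0$$

as the consistency of a second system of the same kind. This covers inhomogeneous systems $Ax+a\in P$, which may be written as $Ax+\tau a\in P$, $-\tau<0$. We call the vectors $A_ix$ the *blocks* of $x$. The adjoint of $A$ is $A^*$, and the polar of a cone $K$ is $K^*:=\{y\mid\langle y,q\rangle\ge0\ \ \forall q\in K\}$. The classical candidate for the second system is

$$(2)\qquad y\in P^*,\quad A^*y=c .$$

It is an exact alternative to (1) if $P$ is polyhedral, or if $Ax\in\operatorname{int}P$ for some $x$. In general (1) and (2) may both be inconsistent.

Heinecke and Oettli [8] dispensed with regularity by testing the multiplier on finite sets only. By their theorem, (1) is inconsistent iff for each $\varepsilon>0$ and each finite set of test points $x\in X$ some $y\in P^*$ satisfies $\langle c-A^*y,x\rangle\ge-\varepsilon$ at these points. Like the later sequential conditions [10], this amounts to infinitely many systems. The finite conditions of [3] and [5] refer to index sets or faces which have to be determined first.

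One would like to have a single *conic system*. By this we mean finitely many linear equations, weak linear inequalities, and memberships of affine expressions in prescribed closed convex cones, with all coefficients depending affinely on the data $(A,c)$. Such a system is convex, and it can be written down without solving anything.

Ramana [16] found one for the semidefinite cone, and Pólik and Terlaky [15] treated symmetric cones. Recently Hu [9] answered their question whether, for products of Lorentz cones, Lorentz cones alone suffice. Pataki [14] and Liu and Pataki [13] reach far more general cones, but their systems contain non-closed cones, which are defined through tangent spaces or chains of faces. In [14, Section 6] the question is raised for which further cones the polar cone alone will do. We know of no earlier conic system for general strictly convex cones.

Here we retain the test points of [8], but we turn them into unknowns. A test point in $P_i$ produces a tangent hyperplane of $P_i^*$, and these hyperplanes are what (2) lacks.

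Let $K$ be a proper cone. A *flat* of $K$ is a face, other than $K$, of dimension at least 2. $K$ is *strictly convex* if it has no flat. A boundary point $q\ne0$ is *smooth* if $K^*\cap q^\perp$ is a ray, and $K$ is *smooth* if all these points are smooth. A point $q\in K$ is *regular* if $q=0$, or $q\in\operatorname{int}K$, or $q$ is smooth and lies in no flat.

Theorem 1 gives an exact alternative over the cones $P_i,P_i^*$ whenever all $P_i$ are strictly convex. No symmetry, smoothness or algebraicity is needed. Theorem 2 gives a shorter system for smooth strictly convex cones, and admits semidefinite factors. Theorem 3 treats strictly convex and real-analytic convex inequalities. Theorem 4 shows that the test points cannot be avoided in general. All size bounds refer to the formulation, not to the effort of solving it.

## 2. The strictly convex case

Let $K\subset\mathbb{R}^d$ be a proper cone, and fix $e^*\in\operatorname{int}K^*$. For $p\in\mathbb{R}^d$ we set

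$$(3)\qquad \Lambda_K(p):=\{W^Te^*-(\operatorname{tr}W)\,e^*\mid W=(w_1,\dots,w_d)\in\mathbb{R}^{d\times d},\ \ p\pm w_j\in K\ \ \forall j\}.$$

This set is empty unless $p\in K$. The relation $v\in\Lambda_K(p)$ is a conic system in $(p,v,W)$ with $2d$ memberships in $K$. It serves as a convex substitute for the bilinear equation $\langle v,p\rangle=0$.

**Lemma.** Let $p\in K$.

a) $\Lambda_K(0)=\{0\}$. If $p$ spans an extreme ray, then $\Lambda_K(p)\subset p^\perp$.

b) If $p\neq0$, then each $v\in p^\perp$ lies in $\Lambda_K(\lambda p)$ for all large $\lambda$.

c) If $p\ne0$ does not span an extreme ray, then each $v\in\mathbb{R}^d$ lies in $\Lambda_K(\lambda p)$ for all large $\lambda$.

Proof. a) If $p=0$, then $W=0$, since $K$ is pointed. If $p$ is extreme, then $p\pm w_j$ are multiples of $p$. Hence $W=pb^T$ for some $b$, and the vector in (3) is $\langle p,e^*\rangle b-\langle p,b\rangle e^*\in p^\perp$.

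b) Take $W=pv^T/\langle p,e^*\rangle$.

c) Write $p=p'+p''$ with linearly independent $p',p''\in K$. Then $v=v'+v''$ with $v'\perp p'$ and $v''\perp p''$. Add the two matrices given by b). q.e.d.

**Theorem 1.** Let $L$ be a proper cone of dimension at least 3 with a regular boundary point $\ne0$, for instance the Lorentz cone in $\mathbb{R}^3$. One can write down a conic system $(\mathcal A)$ over the cones $P_i$, $P_i^*$, $L$ with the following properties. It has $O(m^2N)$ cone memberships, its total size is polynomial in $n$, $N$ and $\dim L$, and $c$ occurs only as a right hand side. For all $A$ and $c$, each of the following statements implies the next:

(i) System (1) has no solution.

(ii) System $(\mathcal A)$ has a solution.

(iii) Every solution of (1) has a block $A_ix$ which lies in a flat of $P_i$.

If all $P_i$ are strictly convex, then (i) and (ii) are equivalent, and $(\mathcal A)$ can be taken over the cones $P_i$, $P_i^*$ alone.

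Proof. Let $I:=\{1,\dots,m\}$, and fix $e_i\in\operatorname{int}P_i$, $e_i^*\in\operatorname{int}P_i^*$. In proving (ii)$\Rightarrow$(iii) we shall have at our disposal the hypothesis

(H) there exists $x^o$ with $Ax^o\in P$ none of whose blocks lies in a flat.

We use (H) only where we say so.

a) *A switch.* Let $q\neq0$ be a regular boundary point of $L$, and let $y$ span $L^*\cap q^\perp$. Then $L\cap y^\perp=\mathbb{R}_+q$. Choose $e\in\operatorname{int}L$, and choose $q'\in y^\perp$ linearly independent of $q$. For real $\sigma,w$ we have

$$(4)\qquad \exists\,\mu\in\mathbb{R}:\ \sigma e+wq'+\mu q\in L\quad\iff\quad \sigma>0\ \text{ or }\ \sigma=w=0 .$$

Indeed, applying $y$ to the left side gives $\sigma\ge0$. If $\sigma=0$, then $wq'+\mu q\in\mathbb{R}_+q$, so $w=0$. Conversely, the convex cone $L+\mathbb{R}q$ has the polar $\mathbb{R}_+y$, so it contains the open half-space $\langle y,\cdot\rangle>0$.

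For a vector $w$ we write $w\prec\sigma$ if (4) holds for each component. This is a conic system. It leaves $w$ free if $\sigma>0$, and it forces $w=0$ if $\sigma=0$.

b) *Polars of subsystems.* For $S\subset I$ let

$$R(S):=\{x\mid A_ix\in P_i\ \ \forall i\in S\},$$

$$D(S):=\Big\{\sum_{i\in S}A_i^*(u_i+v_i)\ \Big|\ x\in R(S),\ u_i\in P_i^*,\ v_i\in\Lambda_{P_i}(A_ix)\Big\}.$$

Call $S$ *thin* if $A_iR(S)\cap\operatorname{int}P_i=\emptyset$ for all $i\in S$. We claim:

$$(5)\qquad R(S)^*\subset D(S);\quad\text{equality holds if $S$ is thin and (H) is satisfied.}$$

Let $S':=\{i\in S\mid A_iR(S)\neq\{0\}\}$ and $S'':=S\setminus S'$. By adding points of $R(S)$ we find $\bar x\in R(S)$ with $p_i:=A_i\bar x\ne0$ for all $i\in S'$. Set

$$V:=\{x\mid A_ix\in\mathbb{R}p_i\ \ \forall i\in S'\},\qquad\text{so that}\qquad V^\perp=\sum_{i\in S'}A_i^*(p_i^\perp).$$

Let $x\in V$ satisfy $A_ix\in P_i$ for all $i\in S''$. Then $x+\lambda\bar x\in R(S)$ for large $\lambda$, and therefore $A_ix=0$ for all $i\in S''$. So the subspace $(A_i)_{i\in S''}V$ meets $\prod_{S''}P_i$ only in the origin. By separation there exist $\bar u_i\in\operatorname{int}P_i^*$ with $\sum_{S''}A_i^*\bar u_i\in V^\perp$.

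Now let $z\in R(S)^*$. The cone $R(S)$ contains the polyhedral cone

$$\{x\in V\mid \langle e_i^*,A_ix\rangle\ge0\ \ (i\in S'),\quad A_ix=0\ \ (i\in S'')\}.$$

Farkas' lemma therefore gives $\alpha_i\ge0$ and $u_i\in Y_i$ with

$$z\in\sum_{S'}\alpha_iA_i^*e_i^*+\sum_{S''}A_i^*u_i+V^\perp .$$

Adding a large multiple of $(\bar u_i)$ to $(u_i)$, we may assume $u_i\in P_i^*$. The term from $V^\perp$ has the form $\sum_{S'}A_i^*v_i$ with $v_i\perp p_i$. By part b) of the Lemma, $z\in D(S)$, with a large multiple of $\bar x$ as test point.

Next let $S$ be thin, and assume (H). For $i\in S$ the convex cone $A_iR(S)$ misses $\operatorname{int}P_i$, so it lies in a face other than $P_i$. This face contains $A_ix^o$, hence it is $\{0\}$ or an extreme ray. By part a) of the Lemma, every $v_i\in\Lambda_{P_i}(A_ix)$ with $x\in R(S)$ is orthogonal to $A_iR(S)$. Thus $D(S)\subset R(S)^*$, and (5) is proved.

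c) *A procedure.* Call $J\subset I$ *blocked over* $S$ if no $x\in R(S)$ satisfies $A_ix\in\operatorname{int}P_i$ for all $i\in J$. The empty set is not blocked. Given a thin set $S$, put $J_0:=I\setminus S$, and for $k=1,\dots,m$ put

$$J_k:=J_{k-1}\setminus\{k\}\ \text{ if this set is blocked over }S,\qquad J_k:=J_{k-1}\ \text{ otherwise.}$$

Let $S^+:=S\cup J_m$ if $J_0$ is blocked over $S$, and $S^+:=S$ otherwise.

Suppose that $J_0$ is blocked. Then $J_m$ is blocked, hence nonvoid. For $j\in J_m$ the set $J_m\setminus\{j\}$ is not blocked, being a subset of $J_{j-1}\setminus\{j\}$. So some $x'\in R(S)$ has interior blocks for all $i\in J_m\setminus\{j\}$. If some $x\in R(S^+)$ had $A_jx\in\operatorname{int}P_j$, then $x'+\lambda x$ would, for large $\lambda$, have interior blocks for all $i\in J_m$. This is impossible. Hence $S^+$ is thin and strictly larger than $S$.

Starting from $S_0:=\emptyset$, let $S_{t+1}:=S_t^+$ for $t=0,\dots,m-1$. All $S_t$ are thin, and $I\setminus S_m$ is not blocked over $S_m$. The procedure consists of $m(m+1)$ tests "is $J$ blocked over $S$?" and $O(m^2)$ Boolean operations. They are arranged in a pattern which does not depend on $A$.

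d) *The procedure as a conic system.* A pair $(\beta,\bar\beta)\in\mathbb{R}^2_+$ is a *code* for a statement if $\beta>0$ implies that the statement is true, and $\bar\beta>0$ implies that it is false. The *exact code* is $(1,0)$ for a true and $(0,1)$ for a false statement. A code $(\sigma,\bar\sigma)\in\mathbb{R}_+^m\times\mathbb{R}_+^m$ for a set $S$ consists of codes for the statements "$i\in S$".

To each step of the procedure we attach a new pair of nonnegative unknowns, its output, and a conic system with auxiliary unknowns of its own. These systems will have two properties:

(α) If the inputs are the exact codes, then there is a solution whose output is the exact code.

(β) If (H) holds and the inputs are codes, then in every solution the output is a code.

For a negation we interchange the two entries. For the conjunction of $(\beta_1,\bar\beta_1)$ and $(\beta_2,\bar\beta_2)$ we require $\beta\le\beta_1$, $\beta\le\beta_2$, $\bar\beta\le\bar\beta_1+\bar\beta_2$. Disjunctions are composed of these. Here (α) and (β) are clear.

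For the tests we introduce two abbreviations. The notation $x\in R[\bar\sigma]$ stands for the system

$$A_ix+w_i\in P_i,\quad w_i\prec\bar\sigma_i\qquad(i\in I).$$

The notation $z\in D[\sigma,\bar\sigma]$ stands for the following system, which has its own test point $x$:

$$z=\sum_{i\in I}A_i^*(u_i+v_i),\quad u_i\in P_i^*,\quad v_i\in\Lambda_{P_i}(A_ix+w_i),\quad w_i\prec\bar\sigma_i,\quad u_i+v_i\prec\sigma_i\quad(i\in I).$$

If $(\sigma,\bar\sigma)$ is a code for $S$, then $w_i=0$ for $i\in S$, and $u_i+v_i=0$ for $i\notin S$. Therefore

$$(6)\qquad R[\bar\sigma]\subset R(S),\qquad D[\sigma,\bar\sigma]\subset D(S).$$

For the exact code both inclusions are equalities: take $w_i=-A_ix$ and $u_i=v_i=0$ for $i\notin S$.

Consider now a test with inputs $(\sigma,\bar\sigma)$ for the thin set $S$ and $(\rho,\bar\rho)$ for $J$. Its output $(\beta,\bar\beta)$ is subjected to

$$(7)\qquad\begin{cases} y_i\in P_i^*,\quad y_i\prec\rho_i\ \ (i\in I),\quad \sum_i\langle y_i,e_i\rangle=\beta,\quad -A^*y\in D[\sigma,\bar\sigma];\\[2pt] x\in R[\bar\sigma],\quad A_ix+w_i'-\bar\beta e_i\in P_i,\quad w_i'\prec\bar\rho_i\ \ (i\in I).\end{cases}$$

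We verify (β). If $\beta>0$, then $y\neq0$, and $y_i=0$ for $i\notin J$. By (5) and (6), $\langle y,Ax'\rangle\le0$ for all $x'\in R(S)$, so $J$ is blocked. If $\bar\beta>0$, then $x\in R(S)$ has interior blocks for all $i\in J$, so $J$ is not blocked.

We verify (α). If $J$ is blocked, we separate $(A_i)_{i\in J}R(S)$ from $\prod_J\operatorname{int}P_i$. This gives $y\in P^*\setminus\{0\}$, vanishing outside $J$, with $-A^*y\in R(S)^*\subset D(S)$. After scaling, the first line of (7) holds with $\beta=1$. If $J$ is not blocked, then a large multiple of a point showing this solves the second line with $\bar\beta=1$. In both cases the remaining line holds with output zero and with all its vector and matrix unknowns equal to zero.

e) *Conclusion.* System $(\mathcal A)$ consists of the systems attached to all steps, with exact codes for the constant inputs, together with

$$(8)\qquad u\in P^*,\qquad c-A^*u\in D[\sigma,\bar\sigma],$$

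where $(\sigma,\bar\sigma)$ is the output belonging to $S_m$. Each of (7) and (8) has $O(N)$ cone memberships and $O(n+N^2)$ unknowns. This gives the stated size.

Assume (i). By (α) the systems of all steps can be solved simultaneously, with exact codes throughout. Since $I\setminus S_m$ is not blocked over $S_m$, the constraints $A_ix\in P_i$, $i\notin S_m$, satisfy Slater's condition on the convex set $R(S_m)$. The classical multiplier rule gives $u\in P^*$ with $c-A^*u\in R(S_m)^*$. By (5), condition (8) can be satisfied, and (ii) holds.

Assume (ii), and suppose that $x^o$ solves (1) and has no block in a flat. Then (H) holds. By (β) and induction, $(\sigma,\bar\sigma)$ in (8) is a code for $S_m$. From (5) and (6) we get $c-A^*u\in R(S_m)^*$. Hence $\langle c,x^o\rangle\ge\langle u,Ax^o\rangle\ge0$, a contradiction. So (iii) holds.

Finally let all $P_i$ be strictly convex. Then (iii) coincides with (i). If some $d_i\ge3$, we may take $L=P_i$, since such a cone has smooth boundary points. Otherwise $P$ is polyhedral, and (2) serves as $(\mathcal A)$. q.e.d.

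Remarks

1) Several ingredients are borrowed. Thin sets are the sets of implicit equalities used in [1], [3]. The selection of $J_m$ is the deletion filter of [6]. Representing a truth value by two monotone variables is a standard device of circuit complexity [7]. Describing a face by comparison with one of its points, as in $p\pm w_j\in K$, is also known; see [14, Section 6].

2) The systems in d) can follow a branching procedure because each test has a certificate for either answer. The alternative for *strict* inequalities needs no regularity.

## 3. The smooth case

For smooth cones a test point can be obtained from the multiplier itself, by using (3) twice. This shortens the system and allows us to include matrix inequalities.

Call $P_i$ a *semidefinite factor* if it is the cone of positive semidefinite matrices of some order $r_i\ge3$, with the trace inner product. (The orders 1 and 2 give smooth strictly convex cones.) For all other factors put $r_i:=2$, and let $r:=\sum r_i$. For $y\in P_i^*$ define

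$$\Theta_i(y):=\begin{cases}\{W+W^T\mid \begin{pmatrix}y&W\\W^T&U\end{pmatrix}\succeq0\text{ for some }U\}&\text{for a semidefinite factor,}\\[2pt] \{v\mid y\pm v\in P_i^*\}&\text{if }d_i=1,\\[2pt] \{v\mid v\in\Lambda_{P_i}(p)\text{ for some }p\in\Lambda_{P_i^*}(y)\}&\text{otherwise.}\end{cases}$$

With $\Theta(y):=\prod_i\Theta_i(y_i)$ we consider the conic system

$$(9)\qquad\begin{cases}y^0=0,\qquad y^k\in P^*,\quad v^k\in\Theta(y^{k-1})\quad(k=1,\dots,r+1),\\ A^*(y^k+v^k)=0\quad(k=1,\dots,r),\qquad A^*(y^{r+1}+v^{r+1})=c.\end{cases}$$

It has $O(rN)$ memberships in the cones $P_i$, $P_i^*$ and in semidefinite cones of order $2r_i$. The latter occur only for semidefinite factors. The pattern of (9), the first line of the definition of $\Theta_i$, and the reduction argument in part c) below come from [5], [14], [16], [17]. What we add is the third line.

**Theorem 2.** For all $A$ and $c$, each of the following statements implies the next:

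(i) System (1) has no solution.

(ii) System (9) has a solution.

(iii) System (1) has no solution whose blocks outside the semidefinite factors are all regular.

In particular, (i) and (ii) are equivalent if each $P_i$ is either semidefinite, or smooth and strictly convex.

Proof. a) Let $q\in P_i$, where $q$ is regular or $P_i$ is a semidefinite factor. We claim that

$$(10)\qquad y\in P_i^*,\quad\langle y,q\rangle=0,\quad v\in\Theta_i(y)\quad\Longrightarrow\quad\langle v,q\rangle=0 .$$

For a semidefinite factor we have $qy=0$, and the range of $W$ lies in the range of $y$. So $qW=0$, and (10) follows. For the other factors (10) is clear if $q=0$ or $y=0$, since $\Theta_i(0)=\{0\}$. In the remaining case $d_i\ge2$, the vector $y$ spans the extreme ray $P_i^*\cap q^\perp$, and $P_i\cap y^\perp=\mathbb{R}_+q$. Part a) of the Lemma gives first $p\in\mathbb{R}_+q$, and then $v\perp q$.

Let (9) hold, and let $Ax\in P$ have blocks as in (iii). If $\langle y^{k-1},Ax\rangle=0$, then this holds blockwise, and (10) gives $\langle v^k,Ax\rangle=0$. By induction $\langle y^k,Ax\rangle=0$ for $k\le r$, and $\langle c,x\rangle=\langle y^{r+1},Ax\rangle\ge0$. So (ii) implies (iii).

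b) For $y\in P_i^*$ we define a face $F_i(y)$. We put $F_i(y):=P_i\cap y^\perp$ in three cases: if $P_i$ is a semidefinite factor; if $y=0$; if $y$ spans an extreme ray of $P_i^*$ and $P_i\cap y^\perp$ is a ray. In all other cases $F_i(y):=\{0\}$. Then for $y,u\in P_i^*$

$$(11)\qquad\begin{cases}F_i(y+u)\subset F_i(y)\cap u^\perp,\qquad F_i(y)^*=P_i^*+F_i(y)^\perp,\\ \text{each }v\in F_i(y)^\perp\text{ lies in }\Theta_i(\lambda y)\text{ for all large }\lambda.\end{cases}$$

The inclusion is clear if $F_i(y)=P_i\cap y^\perp$. Otherwise $y\neq0$, and $y+u$ is either not extreme or a positive multiple of $y$. So $F_i(y+u)=\{0\}$. For the other two assertions we distinguish two cases.

Case 1: $P_i$ is a semidefinite factor. Let $\pi$ be the orthogonal projection onto the range of $y$. Then $F_i(y)^*$ is described by $(1-\pi)v(1-\pi)\succeq0$, and $F_i(y)^\perp$ by $(1-\pi)v(1-\pi)=0$. This gives the second assertion. For the third take $W=\pi v(1-\pi/2)$ and $U$ sufficiently large.

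Case 2: $P_i$ is any other factor. The second assertion holds because $F_i(y)$ is $P_i$, a ray, or $\{0\}$. The third is trivial if $y=0$ or $d_i=1$, so let $y\ne0$ and $d_i\ge2$. If $F_i(y)$ is a ray, let $p$ span it, and apply part b) of the Lemma twice. If $y$ is not extreme, take $p\in\operatorname{int}P_i$, and apply part c) twice. There remains the case that $y$ is extreme and $P_i\cap y^\perp$ is not a ray. This face is not $\{0\}$, since $y$ is a boundary point of $P_i^*$. So it contains a point $p\neq0$ which is not extreme. Apply part c) to $p$ and part b) to $y$.

c) Assume (i), and write $F(y):=\prod_iF_i(y_i)$. Starting from $y^0=0$, suppose that $y^{k-1}$ has been found, where $k\le r$, and let $F:=F(y^{k-1})$.

If $A(X)$ misses the relative interior of $F$, then proper separation [18, Theorem 11.3] gives $z\in F^*\setminus F^\perp$ with $A^*z=0$. By (11) we can write $z=u+v$ with $u\in P^*$, $v\in F^\perp$. If $A(X)$ meets the relative interior of $F$, put $u=v=0$. In both cases let

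$$y^k:=y^{k-1}+u,\qquad v^k:=v-y^{k-1}.$$

Then $v^k\in F^\perp$ and $A^*(y^k+v^k)=0$. In the first case $F(y^k)$ is strictly smaller than $F$.

The $i$-th factor can decrease at most $r_i$ times, and after $r$ decreases the face is $\{0\}$. Hence $A(X)$ meets the relative interior of $F(y^r)$. By (i), $c$ is nonnegative on $A^{-1}F(y^r)$. So $c\in A^*(F(y^r)^*)$ by [18, Corollary 16.3.2]. Thus $c=A^*(y^{r+1}+v^{r+1})$ with $y^{r+1}\in P^*$ and $v^{r+1}\in F(y^r)^\perp$.

Finally, for $k=r,\dots,1$ in this order, multiply $(y^k,v^k)$ by a factor so large that $v^{k+1}\in\Theta(y^k)$. This is possible by (11), and it changes neither the faces nor the equations. Since $v^1=0$, we have a solution of (9). q.e.d.

Remarks

1) For Lorentz cones (9) contains only Lorentz cones. The existence of such a system is the theorem of Hu [9]. For the cones $\{(t,\xi)\mid t\ge\|\xi\|_p\}$ with any real $p\in(1,\infty)$, it contains only these cones and those of the conjugate exponent. If $p$ is irrational and $\xi$ has at least two components, then these cones are not semialgebraic, so no semidefinite reformulation exists.

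2) Suppose that all non-regular points of $P_i$ lie in the cone generated by finitely many points $q_j\in P_i$. Replace $A_ix\in P_i$ by

$$A_ix-\sum_j\mu_jq_j\in P_i,\qquad\mu_j\in\mathbb{R}_+ .$$

This does not affect solvability, and a suitable choice of $\mu$ turns a non-regular block into zero. So such factors may be admitted in the last sentence of Theorem 2, provided (9) is written for the new system. This covers all three-dimensional cones with finitely many flats and finitely many non-smooth rays. Among them are the exponential cone and the power cones with arbitrary real exponents in $(0,1)$.

## 4. The case of convex inequalities

In this section we assume that

> $h_i:\mathbb{R}^{l_i}\to\mathbb{R}\cup\{+\infty\}$ is lower semicontinuous and convex, has a nonvoid open domain, and is strictly convex on it $(i=1,\dots,m)$.

We admit $l_i=0$, which yields a linear inequality. For arbitrary data $B_i,b_i,a_i,\alpha_i,c,\gamma$ we consider the system

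$$(12)\qquad x\in\mathbb{R}^n,\quad h_i(B_ix+b_i)\le\langle a_i,x\rangle+\alpha_i\ \ (i=1,\dots,m),\quad\langle c,x\rangle+\gamma<0 .$$

Every finite system of weak and strict inequalities $f(x)\le0$, $f(x)<0$ with real-analytic convex functions $f$ on $\mathbb{R}^n$ can be put into this form. Indeed, these functions are faithfully convex [19]. If $f$ is affine on a segment, then it is affine on the whole line, so the direction belongs to the lineality space of $f$ [18, Section 8]. Hence $f$ is the sum of a linear function and of a strictly convex function of the component orthogonal to that space. Strict inequalities are written as $f(x)\le x_0$, $x_0<0$, with one new variable $x_0$.

We set

$$P_i:=\operatorname{cl}\{t(1,\xi,\eta)\mid t\ge0,\ \eta\ge h_i(\xi)\},\qquad \hat A_i(x,\tau):=(\tau,\ B_ix+\tau b_i,\ \langle a_i,x\rangle+\tau\alpha_i).$$

The cone $P_i$ is proper, because the epigraph of $h_i$ has interior points and contains no line. Its polar is given by the conjugate function [18, Theorem 14.4]:

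$$P_i^*=\operatorname{cl}\{t(\eta,-\zeta,1)\mid t\ge0,\ \eta\ge h_i^*(\zeta)\}.$$

**Theorem 3.** The following statements are equivalent:

(i) System (12) has no solution.

(ii) For some $\theta\in[0,1]$ the system $(\mathcal A)$, written for $\hat A$ and the right hand side $\hat c:=(\theta c,\ \theta\gamma+\theta-1)$, has a solution.

With $\theta$ as a further unknown, (ii) is a conic system, and it can be taken over the cones $P_i$, $P_i^*$ alone.

Proof. No point $(1,\xi,\eta)\in P_i$ lies in a flat. Otherwise the boundary of the epigraph, which is the graph of $h_i$, would contain a segment.

Assume (i). Then the image of $\hat A^{-1}P$ under $(x,\tau)\mapsto(\langle c,x\rangle+\gamma\tau,\,-\tau)$ misses the open negative quadrant. Separation in $\mathbb{R}^2$ gives $\theta\in[0,1]$ such that $\hat c$ is nonnegative on $\hat A^{-1}P$. Now Theorem 1 gives (ii).

Conversely, let $x$ solve (12). Then $\hat A(x,1)\in P$, no block lies in a flat, and $\langle\hat c,(x,1)\rangle<0$ for every $\theta\in[0,1]$. By Theorem 1, (ii) fails.

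If some $l_i\ge1$, then a point of differentiability of $h_i$ yields a regular boundary point of $P_i$, and we may take $L=P_i$. Otherwise $P$ is polyhedral, and (2) serves as $(\mathcal A)$. q.e.d.

Remarks

1) If the $h_i$ are differentiable on their domains, then all points $(1,\xi,\eta)\in P_i$ are regular. The same proof then works with (9) in place of $(\mathcal A)$, and linear matrix inequalities may be added to (12).

2) "Real-analytic" cannot be weakened to "$C^\infty$", whatever closed cones are admitted. Let $T$ be the Cantor set. Choose $h\in C^\infty(\mathbb{R})$ such that $h''$ is positive on the gaps of $T$ of odd generation, and zero elsewhere. For $s\in T$ consider

$$h(x)\le h(s)+h'(s)(x-s),\qquad s-x<0 .$$

This system is solvable iff $h$ is affine on some interval $[s,s+\delta]$, $\delta>0$. That happens iff $s=1$ or $s$ is the left end of a gap of even generation. These points form a countable dense subset of $T$, so by Baire's theorem the remaining points of $T$ do not form an $F_\sigma$-set. But the values of $s$ for which a conic system is solvable form the projection of a closed set, which is an $F_\sigma$-set.

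## 5. Necessity of the test points

Our alternative systems contain the cones $P_i$ besides their polars. We now show that the polars alone are insufficient in general. This remains so if all linear matrix inequalities, and even nonconvex polynomial conditions, are admitted.

**Theorem 4.** There is a smooth, strictly convex, proper cone $K\subset\mathbb{R}^3$ with the following property for $X=\mathbb{R}^2$, $P=K$. Consider any system in finitely many real unknowns which consists of a semialgebraic condition on $(A,c)$ and the unknowns, and of finitely many memberships of triples of unknowns in $K^*$. Then this system is not an exact alternative to (1) for all $(A,c)$.

We need some standard facts; see [11, Chapter VIII, Section 5] and [4, Chapter 3]. Let $E\subset\mathbb{R}$ be a subfield, and let $\omega\in\mathbb{R}^M$. Denote by $\mathcal N(\omega)$ the real span of the gradients at $\omega$ of those polynomials over $E$ which vanish at $\omega$. Then:

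- $\dim\mathcal N(\omega)=M-\operatorname{trdeg}_E\omega$.
- Near $\omega$, the common real zeros of these polynomials form a manifold with normal space $\mathcal N(\omega)$.
- $\nu\in\mathcal N(\omega)$ iff $\sum_j\nu_j\,\partial\omega_j=0$ for all derivations $\partial$ of $\mathbb{R}$ over $E$.

Proof. a) *The cone.* There exists $g\in C^2[0,1]$ with $g''>0$ such that for all $l$ and all distinct $\xi_1,\dots,\xi_l\in(0,1)$

$$(13)\qquad\operatorname{trdeg}_{\mathbb{Q}}\big(\xi_j,\ g(\xi_j),\ g'(\xi_j)\big)_{j\le l}\ \ge\ 2l .$$

To see this, fix an algebraic set $V\subset\mathbb{R}^{3l}$, defined over $\mathbb{Q}$, of dimension $<2l$. Fix also a compact set of $l$-tuples of distinct points. The functions $g$ for which the tuples in (13) over this compact set avoid $V$ form an open subset of $C^2[0,1]$.

This subset is dense. Indeed, given $g$, each point of $V$ with distinct $\xi_j\in(0,1)$ is attained by $g+\pi$ for exactly one polynomial $\pi$ of degree $<2l$. This polynomial is a $C^1$-function of the point, so these $\pi$ form a null set in $\mathbb{R}^{2l}$. Countably many choices of $V$ and of the compact set suffice for (13), and Baire's theorem yields $g$.

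Complete the graph of $g$ by a semialgebraic arc to the boundary of a compact, smooth, strictly convex set $G\subset\mathbb{R}^2$. Let $K^*$ be the cone generated by $\{1\}\times G$. It is smooth and strictly convex, and hence so is its polar $K$. Moreover, $K^*$ is the union of a semialgebraic set and of the set

$$(14)\qquad\{t(1,\xi,\eta)\mid t>0,\ \ 0<\xi<1,\ \ g(\xi)\le\eta\le\varphi(\xi)\},$$

where $\varphi$ is semialgebraic.

b) *The data.* Suppose that an exact alternative of the stated form exists. Let $\chi$ be the finite list of coefficients which occur in it and in the semialgebraic descriptions just mentioned. For finite $U\subset(0,1)$ let $E_U$ be the field generated by $\chi$ and all $\xi,g(\xi),g'(\xi)$ with $\xi\in U$. By (13) the integer $\operatorname{trdeg}_{\mathbb{Q}}E_U-2|U|$ is nonnegative. Let it be minimal for $U=U_0$. Then adjoining any $l$ further points raises the transcendence degree by at least $2l$.

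Choose a rational $s\in(0,1)\setminus U_0$, and put $E:=E_{U_0}(g(s))$ and $\kappa^o:=g'(s)$. For all $l\ge0$ and all distinct $\xi_1,\dots,\xi_l\in(0,1)$ outside $U_0\cup\{s\}$ we obtain

$$(15)\qquad\operatorname{trdeg}_E\Big(\kappa^o,\ \big(\xi_j,g(\xi_j),g'(\xi_j)\big)_{j\le l}\Big)\ \ge\ 2l+1 .$$

Let $Ax:=(-sx_1-g(s)x_2,\ x_1,\ x_2)$ and $c:=(1,\kappa)$. The range of $A$ is the plane $(1,s,g(s))^\perp$, and $Ax\in K$ iff $x\in\mathbb{R}_+(-\kappa^o,1)$. So the alternative system is solvable iff $\kappa\ge\kappa^o$.

c) *Elimination.* Take a solution for $\kappa=\kappa^o$. Some of its triples lie in (14). Let $\xi_1^o,\dots,\xi_l^o$ be their distinct abscissae outside $U_0\cup\{s\}$. We modify the memberships in $K^*$ as follows.

- A triple with abscissa $\xi_j^o$ is required to have the form (14), with a variable $\xi_j$ in place of $\xi$ and a variable $\gamma_j$ in place of $g(\xi)$.
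- A triple with abscissa in $U_0\cup\{s\}$ is required to lie in (14) with this same abscissa.
- Every other triple is required to lie in the semialgebraic part of $K^*$.

Now eliminate all unknowns other than $(\kappa,\xi,\gamma)$ by the Tarski–Seidenberg theorem. We get a set $\Sigma\subset\mathbb{R}^{1+2l}$, semialgebraic over $E$, which contains

$$\omega^o:=\big(\kappa^o,\ (\xi_j^o)_j,\ (g(\xi_j^o))_j\big).$$

If $(\kappa,\xi,\gamma)\in\Sigma$ and $\gamma_j=g(\xi_j)$ for all $j$, then the original system is solvable, so $\kappa\ge\kappa^o$.

d) *The contradiction.* Let $\mathcal M$ be the manifold through $\omega^o$ described before the proof. Each polynomial over $E$ either vanishes on $\mathcal M$ or is nonzero at $\omega^o$. Hence a neighborhood of $\omega^o$ in $\mathcal M$ lies in $\Sigma$. Consider the mapping

$$\mathcal M\to\mathbb{R}^{1+l},\qquad(\kappa,\xi,\gamma)\mapsto\big(\kappa,\ (\gamma_j-g(\xi_j))_j\big).$$

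By c), it takes no value $(\kappa,0)$ with $\kappa<\kappa^o$ on this neighborhood. So its differential at $\omega^o$ is not surjective. Hence there is $(\lambda_0,\dots,\lambda_l)\ne0$ with

$$\nu:=\big(\lambda_0,\ (-\lambda_jg'(\xi_j^o))_j,\ (\lambda_j)_j\big)\in\mathcal N(\omega^o).$$

Delete from $\omega^o$ and $\nu$ the coordinates $\xi_j,\gamma_j$ with $\lambda_j=0$. Call the results $\omega'$ and $\nu'$, and let $l'$ indices $j$ remain. The description by derivations shows that $0\ne\nu'\in\mathcal N(\omega')$.

Put $\delta:=\operatorname{trdeg}_E\omega'$. The space $\mathcal N(\omega')$ has a basis of $2l'+1-\delta$ vectors with entries in $E(\omega')$. Scale $\nu'$ so that one of its coefficients in this basis is 1. Then its entries have transcendence degree at most $2l'-\delta$ over $E(\omega')$. The remaining numbers $g'(\xi_j^o)$ are, up to sign, quotients of these entries. Together with $\omega'$ they therefore have transcendence degree at most $2l'$ over $E$. This contradicts (15). q.e.d.

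Remark. Generic functions with transcendental jets, as in (13), appear in Le Gal [12]. The choice of $U_0$ is the familiar minimization of a predimension in Hrushovski's sense. The use of derivations is in the spirit of Ax [2].

## 6. Exact duality and weakly efficient points

Let $C\subset\mathbb{R}^n$ be a nonvoid set of one of the following two types:

> $C=\{x\mid Ax+a\in P\}$, where $P$ satisfies the hypothesis in the last sentence of Theorem 1 or of Theorem 2;
> $C$ is the solution set of the weak inequalities in (12).

In the first case let $\hat A(x,\tau):=(Ax+\tau a,\tau)$, with the cone $P\times\mathbb{R}_+$. In the second case let $\hat A$ and $P$ be as in Section 4. Denote by $\Delta$ the set of right hand sides $(c,\gamma)$ for which the corresponding system $(\mathcal A)$ or (9), written for $\hat A$, is solvable. Membership in $\Delta$ is a conic system, and

$$(16)\qquad(c,\gamma)\in\Delta\iff\langle c,x\rangle+\gamma\ge0\quad\forall x\in C .$$

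Indeed, since $C\neq\emptyset$, the homogeneous constraints describe the closure of the cone generated by $C\times\{1\}$. So "$\Leftarrow$" is the implication (i)$\Rightarrow$(ii) of Theorem 1 or 2. For "$\Rightarrow$" apply (ii)$\Rightarrow$(iii) to the points $(x,1)$, $x\in C$.

Let $B:\mathbb{R}^n\to\mathbb{R}^k$ be linear, let $Q\subset\mathbb{R}^k$ be a convex cone, and let $q^o\in\operatorname{int}Q$. A point $x^o\in C$ is *weakly efficient* if no $x\in C$ satisfies $Bx-Bx^o\in\operatorname{int}(-Q)$. By separation, this means that $x^o$ minimizes $\langle z^*,B\,\cdot\,\rangle$ on $C$ for some $z^*\in Q^*\setminus\{0\}$. Hence (16) gives the following result.

**Corollary.** a) The conic program $\sup\{\gamma\mid(c,-\gamma)\in\Delta\}$ has the same value as $\inf\{\langle c,x\rangle\mid x\in C\}$. The supremum is attained whenever it is finite.

b) A point $x^o\in C$ is weakly efficient if, and only if, the following conic system is solvable:

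$$z^*\in Q^*,\qquad\langle z^*,q^o\rangle=1,\qquad\big(B^*z^*,\,-\langle z^*,Bx^o\rangle\big)\in\Delta .$$

For $Q=\mathbb{R}^k_+$, real-analytic convex objectives on a set $C$ of the second type are included by passing to their epigraphs.
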